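# AN ENTROPY LAW FOR SPARSE RECOVERY WITH PRETRAINED WORD EMBEDDINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Basis pursuit can reconstruct the words of a document from the sum of their vectors. Arora et al. (2018) observed that it needs fewer dimensions with pretrained vectors than with random ones, and left the explanation open. We locate the phase transition in the log-linear model of text that they proposed for this purpose. For a sparse document with one context, recovery begins when the dimension reaches *twice the entropy of the bag of words given that context*, although the decoder never sees the context. We also give an exact formula for drifting contexts and a sharp geometric criterion for text sampled from LSTMs or transformers over Gaussian word vectors. We then drop the generative model and study embeddings trained by factorizing a cooccurrence matrix. Given a spectral gap, these recover any document that the leading eigenvectors compress well. For gradient flow on a low-rank matrix we prove a converse: two dimensions per nat cannot be improved.

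## 1 INTRODUCTION

The sum of a document's word vectors is a linear measurement of its Bag-of-Words (BoW) vector. With independent Gaussian vectors, $\ell_1$-minimization recovers $k$ words out of a vocabulary of size $V\gg k$ once the dimension passes $2k\log(V/k)$ (Donoho & Tanner, 2009). Pretrained vectors might be expected to do worse, since related words are deliberately placed close together. Arora et al. (2018) found the opposite. Their embeddings needed about half as many dimensions as random vectors on real documents, and lost to random vectors on random collections of words.

Those authors asked for an explanation under the model of Arora et al. (2016), in which a context vector $c$ emits word $w$ with probability proportional to $e^{\langle c,v_w\rangle}$. They also identified an obstacle: some correctly recovered words point away from the context, so closeness to the context cannot be the whole reason.

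This paper answers their question. The mechanism is that log-probabilities lie, up to a constant, in the row space of the embedding matrix. Adding a row-space vector to the objective of basis pursuit does not change its solution. The unweighted program therefore behaves like a weighted one whose weights have been tuned to the document. Our results measure this effect.

1. We find the recovery threshold for an arbitrary sequence of contexts (Theorem 4.1). For a single context it is twice the conditional entropy of the bag, which can be below the random-matrix threshold by any constant factor. If word vectors have unequal norms, the same embeddings are strictly worse than random on uniformly random bags.
2. For autoregressive softmax models over Gaussian word vectors, one number decides recovery: the distance from the origin to the affine hull of the document's vectors (Theorem 4.2).
3. We prove guarantees for *trained* embeddings with no probabilistic model of the document (Theorem 5.1). For gradient flow on a low-rank matrix we determine the threshold of each document. We also show that $d$ dimensions can reliably recover only $e^{(1/2+o(1))d}$ sparse word sets (Theorem 5.2).

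## 2 RELATED WORK

Arora et al. (2018) used the results of Donoho & Tanner (2005) to restate recovery as the existence of a supporting hyperplane, without determining when one exists. Kasiviswanathan & Rudelson (2019) proved restricted isometry for linearly transformed random vectors, and noted that actual pretrained vectors lack this property. Wu et al. (2019) trained sensing matrices for the $\ell_1$ decoder and showed their advantage experimentally. Recent work on superposition treats worst-case linear readout (Garg et al., 2026) and the effect of correlations on feature geometry (Prieto et al., 2026). We know of no earlier recovery threshold for the log-linear model or for embeddings trained on cooccurrences.

When a prior on the support is *given to the decoder*, weighted $\ell_1$-minimization is known to help (Khajehnejad et al., 2011; Díaz et al., 2018). The functional $J_S$ of Section 5 comes from that literature and from Amelunxen et al. (2014). Our decoder receives no prior. Face conditions also govern the existence of maximum likelihood estimates, studied for Gaussian designs by Candès & Sur (2020) and Lerasle & Roche (2026). Proposition 6.2 uses the former's device of conditioning on the signal direction.

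We borrow four further ideas: comparison with a planted distribution (Achlioptas & Coja-Oghlan, 2008), the ball inside a Gaussian polytope (Gluskin, 1989), the linearization of Oja's flow (Yan et al., 1994), and width comparison for linear images of cones (Amelunxen et al., 2020).

## 3 DOCUMENTS AND EMBEDDINGS

Let $A\in\mathbb R^{d\times V}$ have the word vectors $v_w$ as columns. A document $w_1,\dots,w_T$ has BoW vector $x$, with support $S$ of size $k$. *Basis pursuit* (BP) solves

$$\text{minimize}\quad\|x'\|_1\quad\text{subject to}\quad Ax'=Ax, \tag{1}$$

and BP+ adds the constraint $x'\ge0$. A program *recovers* $x$ if $x$ is its unique solution. Recovery by BP implies recovery by BP+. Both depend only on $\ker A$, so our results are unchanged by an invertible linear map of the word vectors.

Unmarked norms are Euclidean or spectral, and logarithms are natural. We write $\xi$ for a standard Gaussian and $C$ for an absolute constant. "W.h.p." means with probability tending to one.

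### 3.1 Softmax Language Models

Following Arora et al. (2016), let $v_w=s_wg_w$ with all variables independent and $g_w\sim\mathcal N(0,I_d)$. The scalars $s_w$ have a fixed law on $[s_0,1]$, $s_0>0$, whose support contains 1. The overall scale is absorbed into the contexts. Words are emitted according to

$$\mathbb P(w_t=w\mid A,\text{past},c_t)=\frac{e^{\langle c_t,v_w\rangle}}{Z(c_t)},\qquad Z(c)=\sum_w e^{\langle c,v_w\rangle}. \tag{2}$$

The model is *autoregressive* if $c_t$ is a measurable function of the earlier words, their vectors, and randomness independent of $A$. This includes LSTMs and transformers with tied input and output embeddings, provided their other weights are independent of $A$.

The model is *exogenous* if the whole context sequence is independent of $A$ and is drawn before the words. An example is the random walk of Arora et al. (2016). In this case we condition on the contexts.

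### 3.2 Trained Embeddings

Let $M$ be a symmetric $V\times V$ matrix of cooccurrence statistics and consider the loss $\frac14\|A^\top A-M\|_F^2$. Karkada et al. (2025) derive this loss from a quartic approximation to word2vec and find that it learns very similar embeddings. *Gradient flow* embeddings solve

$$\dot A=AM-AA^\top A, \tag{3}$$

where $A(0)$ has i.i.d. centered Gaussian entries of any positive variance. *Spectral* embeddings have rows spanning the top $d$ eigenvectors of $M$, as do the global minimizers when the corresponding eigenvalues are positive.

## 4 WORD EMBEDDINGS AS ENTROPY CODERS

Set $L=\log(V/T)$. Throughout this section we make two assumptions:

1. $T$, $L$ and $d/T$ tend to infinity, and $d\le TL^2$. The thresholds below have order $TL$, so they lie well inside this range.
2. $\|c_t\|\le(1-\eta)\sqrt{2L}$ for a fixed $\eta\in(0,1)$.

We call $D$ the *threshold* if, for each fixed $\varepsilon>0$, BP recovers $x$ w.h.p. when $d\ge(1+\varepsilon)D$ and BP+ fails w.h.p. when $d\le(1-\varepsilon)D$. Exogenous documents have $(1-o_P(1))T$ distinct words (Lemma 4.2). A Gaussian matrix independent of the document therefore has threshold $2TL$.

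**Theorem 4.1.** *Consider an exogenous model in which either $s_w\equiv1$ or $\min_t\|c_t\|\to\infty$. The threshold is*

$$D=\min_{\|c\|^2<2L}\ \sum_{t=1}^T\frac{(2L-\langle c,c_t\rangle)^2}{2L-\|c\|^2}. \tag{4}$$

*If every context equals $c$, then*

$$D=T(2L-\|c\|^2)=(2+o_P(1))\log\frac1{\mathbb P(x\mid A,c)}. \tag{5}$$

*For uniformly random words ($c_t\equiv0$) and any law of $s_w$ as in Section 3.1, the threshold is instead $2TL\,\mathbb E s_w^{-2}$.*

When $s_w\equiv1$, the matrix $A$ is itself standard Gaussian. Its advantage then comes entirely from its dependence on the document, and no property of the matrix alone could detect it.

Formula (4) has a geometric reading. Let $H_t=L-\|c_t\|^2/2$, and let $\rho$ be hyperbolic distance in the Klein model on the ball of radius $\sqrt{2L}$. Then

$$D=\min_c\sum_t2H_t\cosh^2\rho(c,c_t).$$

Each word costs twice its entropy, multiplied by a penalty for its distance from the document's best single topic. The total saving is governed by the average context.

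**Corollary 4.1.** *If $\bar c=\frac1T\sum_tc_t$, then $\frac12T\|\bar c\|^2\le2TL-D\le T\|\bar c\|^2$.*

*Proof.* At $c=\bar c/2$, the numerators in (4) sum to at most $T(4L^2-\frac32L\|\bar c\|^2)\le T(2L-\frac12\|\bar c\|^2)(2L-\frac14\|\bar c\|^2)$. This gives the first inequality. The second follows from Jensen's inequality and $(2L-\langle c,\bar c\rangle)^2\ge(2L-\|c\|^2)(2L-\|\bar c\|^2)$. □

### 4.1 A Criterion for Autoregressive Text

The supporting hyperplane condition involves the whole vocabulary. We replace it by a condition on the document's own vectors. Let $\Delta$ be the distance from the origin to the affine hull of $\{v_w:w\in S\}$. These vectors are almost surely linearly independent, so

$$\Delta^{-2}=\mathbf 1^\top(A_S^\top A_S)^{-1}\mathbf 1=\min\{\|h\|^2:A_S^\top h=\mathbf 1\}. \tag{6}$$

**Theorem 4.2.** *Fix $\varepsilon>0$. In every autoregressive model the following holds w.h.p. If $\Delta\ge(1+\varepsilon)\sqrt{2L}$ then BP recovers $x$, and if $\Delta\le(1-\varepsilon)\sqrt{2L}$ then BP+ does not.*

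The proof is in Appendix B. The difficulty is that unused words influence the document through the normalizers $Z(c_t)$, at adaptively chosen contexts. We show that this dependence inflates probabilities by at most $8^T$. Without it, the failure probability above the threshold is $e^{-\Omega(d)}$, which absorbs that factor.

### 4.2 Proof of Main Result

Let $I$ be the set of times at which a word appears for the first time, and write $s_t=s_{w_t}$. The next two lemmas are proved in Appendix C.

**Lemma 4.1.** *In an exogenous model,*

$$\frac{2L}{\Delta^2}=(1+o_P(1))\min_{\theta\in\mathbb R^d}\Big\{\|\theta\|^2+\frac1d\sum_{t\in I}\Big(\frac{\sqrt{2L}}{s_t}-s_t\langle\theta,c_t\rangle\Big)^2\Big\}. \tag{7}$$

**Lemma 4.2.** *In an exogenous model, $|I|=T-o_P(T)$. If $\min_t\|c_t\|\to\infty$, then $\sum_t(1-s_t)=o_P(T)$. If $c_t\equiv c$, then $-\log\mathbb P(x\mid A,c)=T(L-\|c\|^2/2)+o_P(TL)$.*

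*Proof of Theorem 4.1.* Put $F(\theta)=\sum_{t\le T}(\sqrt{2L}-\langle\theta,c_t\rangle)^2$. Substituting $c=\sqrt{2L}\,\theta$ in (4) shows that $F(\theta)\ge D(1-\|\theta\|^2)$ for all $\theta$, with equality at some $\theta^*$ in the unit ball. Corollary 4.1 gives $2\eta TL\le D\le2TL$.

On the ball $\|\theta\|\le1+\eta/2$, Assumption 2 gives $F(\theta)\ge\eta^2TL/2\ge\eta^2D/4$. By Lemma 4.2, the sum in (7) equals $F(\theta)+o_P(TL)$ uniformly on this ball.

If $d\ge(1+\varepsilon)D$, evaluating at $\theta^*$ bounds the minimum in (7) by

$$1-\frac{\varepsilon}{1+\varepsilon}\frac{F(\theta^*)}D+o_P(1)\le1-\frac{\varepsilon\eta^2}{4(1+\varepsilon)}+o_P(1).$$

If $d\le(1-\varepsilon)D$, the objective on the ball is at least

$$\|\theta\|^2+(1+\varepsilon)F(\theta)/D-o_P(1)\ge1+\varepsilon\eta^2/4-o_P(1).$$

Outside the ball it is at least $1+\eta$. Theorem 4.2 now gives (4).

For a constant context, the lower bound on $D$ in Corollary 4.1 is attained at that context. Together with Lemma 4.2 this gives (5).

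Finally, if $c_t\equiv0$, the minimum in (7) is $\frac{2L}d\sum_{t\in I}s_t^{-2}$. The document is then independent of $A$, so the law of large numbers and Theorem 4.2 give the last claim. □

## 5 SPARSE RECOVERY WITH TRAINED EMBEDDINGS

We now show that training produces the same effect, for an arbitrary fixed document. For weights $\lambda\in\mathbb R^V$ define

$$J_S(\lambda)=\sum_{w\in S}(1+\lambda_w^2)+\sum_{w\notin S}\psi(\lambda_w),\qquad\psi(a)=\mathbb E(\xi-a)_+^2. \tag{8}$$

This is the usual bound on the number of Gaussian measurements needed by a decoder that minimizes $\langle\lambda,x'\rangle$ over $x'\ge0$. Proofs for this section are in Appendix D.

### 5.1 Compressible Documents Are Recoverable

**Theorem 5.1.** *Let $\mathcal U$ be the $r$-dimensional subspace specified below. Fix a document with support $S$, any $f\in\mathcal U$, $\tau\ge0$ and $u>0$, and put $J=J_S(\tau\mathbf 1-f)$.*

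*(a) Let $M$ be any symmetric matrix, with eigenvalues $\mu_1\ge\dots\ge\mu_V$, and let $\mathcal U$ be spanned by its top $r$ eigenvectors. Put $\gamma=\mu_r-\mu_{r+1}$ and $\omega=\mu_{r+1}-\mu_V$. With the gradient flow embeddings at time $t$, BP+ recovers the document with probability at least $1-e^{-u^2/2}$ if*

$$\sqrt{d-1}>\sqrt r+e^{t\omega}\sqrt J+e^{-t\gamma}\|f\|+u.$$

*(b) Let $M=M_0+W$, where $M_0\succeq0$ has range $\mathcal U$ and least positive eigenvalue $\mu$. Let the symmetric noise $W$ have a density invariant under orthogonal conjugation, and let $\varepsilon\in(0,1)$. With spectral embeddings, BP+ recovers the document with probability at least $1-e^{-u^2/2}-\mathbb P(\|W\|>\varepsilon\mu/2)$ if*

$$\sqrt{d-r-1}>\frac{\sqrt J+\varepsilon\|f\|}{\sqrt{1-\varepsilon^2}}+u.$$

Suppose $r=o(J)$ and $\omega\log(1+\|f\|)=o(\gamma)$. At time $t=\log(1+\|f\|)/\gamma$, part (a) then needs only $d=(1+o(1))J$. In part (b), suppose $\mu$ has order $V$, the noise is Gaussian with entries of bounded variance, and $\|f\|_\infty=O(\log V)$. Then we may take $\varepsilon=O(V^{-1/2})$, which makes $\varepsilon\|f\|=O(\log V)$.

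The vector $f$ may be chosen separately for each document. Choosing it proportional to a vector of logits turns $J$ into a code length.

**Lemma 5.1.** *Let $f\in\mathbb R^V$ satisfy $Z=\sum_we^{f_w}\ge k$, as it does whenever its mean is nonnegative. Put $p_w=e^{f_w}/Z$ and $\sigma_w=\log\frac1{kp_w}$. There are $\tau\ge0$ and $a\in(0,1]$ such that*

$$J_S(\tau\mathbf 1-af)\le\sum_{w\in S}\sigma_w+\Big(k\sum_{w\in S}\sigma_w^2\Big)^{1/2}+2k. \tag{9}$$

Up to an additive $k$, the first sum is the code length of $S$, that is, minus the log-probability that $k$ draws from $p$ produce $S$. When the $\sigma_w$ are large and nearly equal on $S$, the bound is asymptotically twice this code length.

### 5.2 The Exact Threshold and a Converse

**Theorem 5.2.** *Let $M\succeq0$ have range $\mathcal U$ and rank $r<V$, and use gradient flow embeddings. Put $J^*(S)=\inf\{J_S(\tau\mathbf 1-f):\tau\ge0,\ f\in\mathcal U\}$.*

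1. *If $\sqrt{d-1}>\sqrt{J^*(S)}+\sqrt r+u$, then at each sufficiently large time BP+ recovers the document with probability at least $1-e^{-u^2/2}$.*
2. *If $\sqrt d\le\sqrt{J^*(S)}-C\sqrt{(r+1)\log V}$, then at each time the recovery probability is below $1/V$.*
3. *At each time, the number of $k$-word supports with recovery probability at least $1/V$ is at most*
$$\exp\Big(\tfrac12\big(\sqrt d+C\sqrt{k+(r+1)\log V}\big)^2\Big).$$

Part 3 is a strong converse. Suppose a random $k$-word support, independent of the initialization, w.h.p. takes a value of probability at most $e^{-H}$, where $H\gg k+(r+1)\log V$. Then recovery fails w.h.p. whenever $d\le(2-\varepsilon)H$.

For an example where the bounds meet, divide the vocabulary into $r+1$ equal topics, with $k\sim V^{1/3}$ and $r\sim k/\log V$. Let $M$ have zero row sums, with one value within topics and a smaller value across topics. Let $S$ be a uniform $k$-subset of one topic. Apply (9) to $2\log V$ times the centered indicator of that topic. Together with the converse, this gives threshold $\frac23k\log V$ after training. Random vectors need $\frac43k\log V$.

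## 6 COMPARISON WITH EMPIRICAL FINDINGS

We compare the theory with the observations of Arora et al. (2018), without running new experiments. The two propositions below are proved in Appendix E.

**Real and random documents:** Suppose the $s_w$ are not constant. Theorem 4.1 then gives a threshold below $2TL$ for a single context of norm $\Theta(\sqrt L)$, and above $2TL$ for random words. This is the reversal seen in their Figure 2.

**Off-topic words:** In that single-context model, replace $o(T)$ of the contexts by $-c$. The words they emit typically have inner product about $-\|c\|^2$ with $c$. The threshold changes by only $o(TL)$, and above it these words too are recovered exactly.

**Size of the gain:** Word frequency alone gives a substantial saving.

**Proposition 6.1.** *Let $n=V^\alpha$ with $\alpha\in(0,1)$ fixed. Include each word $w\in[V]$ independently with the Zipf probability $\min(1,n/w)$. Let $M=ff^\top$, where $f$ is the vector $(-\log w)_w$ centered to mean zero. Then*

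$$J^*(S)=\Big(\frac14+\frac1{2\sqrt3}+o_P(1)\Big)\cdot2k\log(V/k).$$

This example also shows that the square-root term in (9) cannot be improved in general. The ratio $0.539$ is close to the reported factor of one half, though an asymptotic calculation can only be suggestive at their vocabulary size.

**Bounded contexts:** The first-order gain in Theorem 4.1 requires contexts of norm $\Theta(\sqrt L)$. When $T$ is proportional to $V$, every nonzero context helps.

**Proposition 6.2.** *In model (2), let $s_w\equiv1$ and $c_t\equiv c$, with $\|c\|=\beta>0$ fixed and $T/V\to\alpha\in(0,\infty)$. Put $q(y)=1-\exp(-\alpha e^{\beta y-\beta^2/2})$ and*

$$j(\tau,a)=\mathbb E\big[q(\xi)(1+(\tau-a\xi)^2)+(1-q(\xi))\psi(\tau-a\xi)\big].$$

*BP+ has its phase transition at $d/V=\min_{\tau\ge0,\,a\in\mathbb R}j(\tau,a)$. This is strictly below the transition $\min_{\tau\ge0}j(\tau,0)$ of an independent Gaussian matrix.*

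## 7 CONCLUSION

Random vectors need two dimensions per nat of a uniform code for the document. We have shown that word embeddings achieve the same rate for a code adapted to the document's topic, and have computed the extra cost of topic drift.

Our results concern noiseless unigram measurements. The training guarantees use an unweighted loss and are informative when the leading eigenvalues stand apart from the rest. The exact GloVe and word2vec objectives, $n$-gram embeddings, and the conjectured link between recovery and downstream classification remain open.

## A PROBABILISTIC BACKGROUND

Let $G$ be an $m\times n$ standard Gaussian matrix and $g$ a standard Gaussian vector. For a cone $K$, let $\operatorname{gw}(K)=\mathbb E\sup_{y\in K,\|y\|=1}\langle g,y\rangle$. For a closed convex cone with polar $K^\circ$, let $\delta(K)=\mathbb E\operatorname{dist}(g,K^\circ)^2$. Then $\operatorname{gw}(K)\le\sqrt{\delta(K)}$.

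**Theorem A.1** (Gordon; see Tropp, 2014, Proposition 3.3). *If $\sqrt{m-1}>\operatorname{gw}(K)+u$, then $\ker G$ contains no nonzero point of $K$ with probability at least $1-e^{-u^2/2}$.*

**Theorem A.2** (Amelunxen et al., 2014, Theorem 7.1). *If $K$ is a closed convex cone, $z>0$ and $m\le\delta(K)-z$, then $\mathbb P(\ker G\cap K=\{0\})\le4\exp\big(-\frac{z^2}{C(\delta(K)+z)}\big)$.*

In particular, this probability is at most $4e^{-u^2/(2C)}$ when $\sqrt m\le\sqrt{\delta(K)}-u$.

**Theorem A.3** (Vapnik; see Anthony & Shawe-Taylor, 1993). *Let $P_V$ be the empirical law of $V>d$ independent samples from a law $P$ on $\mathbb R^d$. The probability that some halfspace $H$ has $P(H)-P_V(H)>z\sqrt{P(H)}$ is at most $4(2eV/(d+1))^{d+1}e^{-Vz^2/4}$.*

We also use Gaussian concentration for Lipschitz functions and the Sudakov–Fernique inequality. Finally, for $m\ge n$, all singular values of $G$ lie within $\sqrt n+u$ of $\sqrt m$ with probability at least $1-2e^{-u^2/2}$.

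## B PROOF OF THEOREM 4.2

We may assume $\varepsilon<\eta$. Put $R=(1-\varepsilon)\sqrt{2L}$. Let $v=sg$ denote a generic word vector and set $m(c)=\mathbb Ee^{\langle c,v\rangle}$.

Let $\nu_c$ be the law of $(s,g)$ reweighted by $e^{\langle c,v\rangle}/m(c)$. Under $\nu_c$, the law of $s$ is reweighted in proportion to $e^{s^2\|c\|^2/2}$, and $g=sc+\zeta$ with $\zeta\sim\mathcal N(0,I_d)$ independent of $s$.

**Lemma B.1.** *There is an event $\mathcal E$, determined by $A$ and holding w.h.p., on which:*

1. *$\max_w\langle\theta,v_w\rangle>R$ for every unit vector $\theta$;*
2. *$Z(c)\ge Vm(c)/4$ for every $c$ with $\|c\|\le R$.*

*Proof.* Let $\kappa=(1-\varepsilon)/(1-\varepsilon/2)<1$. For large $L$, each halfspace $\{\langle\theta,v\rangle>a\}$ with $\|\theta\|=1$ and $a\le R$ has probability at least

$$\mathbb P(s\ge1-\varepsilon/2)\,\mathbb P(\xi>\kappa\sqrt{2L})\ge e^{-\kappa L}.$$

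Let $\mathcal E$ be the event that each such halfspace contains at least half its expected number of words. By Theorem A.3,

$$\mathbb P(\mathcal E^c)\le\exp\big(O(TL^3)-Te^{(1-\kappa)L}/16\big)\to0.$$

Part 1 is immediate. For part 2, write $c=\|c\|\theta$ and integrate the halfspace counts over $a\le R$ against $\|c\|e^{\|c\|a}\,da$. This gives

$$Z(c)\ge\frac V2\,\mathbb Ee^{\|c\|\min(\langle\theta,v\rangle,R)}\ge\frac V2\,m(c)\,\nu_c(\langle\theta,v\rangle\le R).$$

Under $\nu_c$ we have $\langle\theta,v\rangle=s^2\|c\|+s\langle\theta,\zeta\rangle$, so the last probability is at least $1/2$. The case $c=0$ is trivial. □

Define a planted law $\mathbb Q$ that computes contexts by the same rule as $\mathbb P$. At each step toss a fair coin, treating the first toss as heads.

- On heads, emit a uniformly chosen unused word and draw its pair $(s,g)$ from $\nu_{c_t}$.
- On tails, sample from (2) restricted to the words already used.

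At the end, give the unused words independent pairs from the original law.

**Lemma B.2.** *Every event $B$ satisfies $\mathbb P(B\cap\mathcal E)\le8^T\mathbb Q(B)$.*

*Proof.* Take densities with respect to the original law of all pairs and external randomness, times counting measure on documents. Both densities are products over $t$. The factor for $\mathbb P$ is $e^{\langle c_t,v_{w_t}\rangle}/Z(c_t)$.

For a new word, the factor for $\mathbb Q$ is at least $e^{\langle c_t,v_{w_t}\rangle}/(2Vm(c_t))$, so the ratio is at most 8 on $\mathcal E$. For a repeated word, restricting the softmax only decreases its denominator, so the ratio is at most 2. □

*Proof of Theorem 4.2.* Suppose BP+ recovers $x$. Linear programming duality gives $h$ with $\langle h,v_w\rangle\le1$ for all $w$ and with equality on $S$. On $\mathcal E$ this forces $\|h\|<1/R$, and hence $\Delta>R$ by (6). This proves the failure statement.

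For the success statement, work under $\mathbb Q$. Condition on the document, its vectors, and all the $s_w$, and suppose $\Delta\ge(1+\varepsilon)\sqrt{2L}$. The vectors $g_w$ for $w\notin S$ are still independent standard Gaussians.

Let $h_0$ attain the minimum in (6). It lies in the column span of $A_S$ and has norm $1/\Delta$. For $w\notin S$ put $\xi_w=\Delta\langle h_0,g_w\rangle$. Let $G$ have as columns the projections of these $g_w$ onto the orthogonal complement of that span. Then $\xi$ is a standard Gaussian vector, and $G$ is an independent standard Gaussian matrix with $d-k$ rows.

If BP fails, there is a nonzero $y\in\ker A$ with $\sum_{w\in S}y_w+\|y_{S^c}\|_1\le0$. Put $y'=(s_wy_w)_{w\notin S}$. It is nonzero because $A_S$ has full column rank, and it satisfies $Gy'=0$. The identity $\langle h_0,Ay\rangle=0$ and the bound $s_w\le1$ give

$$\langle\xi,y'\rangle=-\Delta\sum_{w\in S}y_w\ge\Delta\|y'\|_1.$$

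Thus $\ker G$ contains a nonzero point of the cone $K_\xi=\{y':\langle\xi,y'\rangle\ge\Delta\|y'\|_1\}$.

Choose $a=a(\varepsilon)>0$ with $a(1+\varepsilon)\ge\sqrt{1+a^2}$. Every unit $y'\in K_\xi$ satisfies

$$\langle g,y'\rangle\le\langle g+a\xi,y'\rangle-a\Delta\|y'\|_1\le\big\|(|g+a\xi|-a\Delta)_+\big\|,$$

with the operations in the last term applied coordinatewise. Let $\Gamma(\xi)$ be the expectation of that term over $g$. Then $\operatorname{gw}(K_\xi)\le\Gamma(\xi)$, and $\Gamma$ is $a$-Lipschitz. Since $\mathbb E(|\xi_w|-b)_+^2\le e^{-b^2/2}$ for $b\ge0$,

$$(\mathbb E\Gamma)^2\le(1+a^2)Ve^{-L}=(1+a^2)T=o(d).$$

By concentration, $\Gamma\le\sqrt d/2$ except with probability $e^{-\Omega_\varepsilon(d)}$. Theorem A.1 therefore bounds the conditional probability that BP fails by $e^{-\Omega_\varepsilon(d)}$. By Lemma B.2,

$$\mathbb P\big(\Delta\ge(1+\varepsilon)\sqrt{2L}\text{ and BP fails}\big)\le\mathbb P(\mathcal E^c)+8^Te^{-\Omega_\varepsilon(d)}\to0.\qquad\square$$

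## C PROOFS OF LEMMAS 4.1 AND 4.2

Fix the event $\mathcal E$ of Lemma B.1, with $\varepsilon=\eta/2$.

*Proof of Lemma 4.1.* Let $X$ and $\Xi$ have columns $s_tc_t$ and $g_{w_t}-s_tc_t$, respectively, for $t\in I$. Under $\mathbb Q$, given $I$, the matrix $\Xi$ is standard Gaussian. Let $\Pi$ project onto a fixed $T$-dimensional subspace containing all contexts.

Except with $\mathbb Q$-probability $4e^{-9T/2}$, we have $\|\Pi\Xi\|\le5\sqrt T$, and the singular values of $\Xi-\Pi\Xi$ lie within $4\sqrt T$ of $\sqrt{d-T}$. By Lemma B.2 the same bounds hold w.h.p. under $\mathbb P$. They imply that, for all $y$,

$$\Big|\|(X+\Xi)y\|-\big(\|Xy\|^2+d\|y\|^2\big)^{1/2}\Big|\le C\sqrt T\|y\|=o(\sqrt d)\|y\|.$$

Hence the Gram matrix of $X+\Xi$ lies between $(1\pm o(1))(X^\top X+d\,\mathrm{Id})$ in the semidefinite order. With $b=(1/s_t)_{t\in I}$, equation (6) gives

$$\Delta^{-2}=(1+o_P(1))\,b^\top(X^\top X+d\,\mathrm{Id})^{-1}b=(1+o_P(1))\min_h\Big\{\|h\|^2+\frac1d\|b-X^\top h\|^2\Big\}.$$

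Substituting $h=\theta/\sqrt{2L}$ gives (7). □

*Proof of Lemma 4.2.* Summing (2) over $w$ and using Lemma B.1 shows that every $\phi\ge0$ satisfies

$$\mathbb E[1_{\mathcal E}\,\phi(s_{w_t},g_{w_t})]\le4\,\mathbb E_{\nu_{c_t}}\phi. \tag{10}$$

The support of $s$ contains 1. So as $\|c\|\to\infty$, we have $s\to1$ in probability under $\nu_c$ and $\log m(c)\sim\|c\|^2/2$. With (10) and Markov's inequality, this proves the claim about $\sum_t(1-s_t)$.

It also shows that, uniformly over $\|c\|^2\le2L$, we have $\log m(c)=\|c\|^2/2+o(L)$ and $\mathbb E_{\nu_c}|\langle c,v\rangle-\|c\|^2|=o(L)$. Put

$$e_t=\langle c_t,v_{w_t}\rangle-\log m(c_t)-\|c_t\|^2/2.$$

By (10), $\mathbb E[1_{\mathcal E}|e_t|]=o(L)$ uniformly in $t$. If $p_t$ is the probability (2) of the word actually emitted, then

$$\log(Tp_t)=-H_t+e_t+\log\frac{Vm(c_t)}{Z(c_t)}. \tag{11}$$

Here $H_t\ge\eta L$, and the last term is at most $\log4$ on $\mathcal E$. Therefore $Tp_t\le e^{-\eta L/2}$ with probability $1-o(1)$, uniformly in $t$.

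Given $A$, the words are independent. The probability that this inequality holds and $w_t=w_i$ is thus at most $e^{-\eta L/2}/T$ for each $i\ne t$. A union bound gives $\mathbb E(T-|I|)=o(T)$.

For a constant context, the multinomial formula gives

$$-\log\mathbb P(x\mid A,c)=-\sum_t\log(Tp_t)+\sum_w\log x_w!+O(T).$$

By Markov's inequality, $Z(c)\le LVm(c)$ w.h.p. So by (11) the first term is $T(L-\|c\|^2/2)+o_P(TL)$. The second term lies between 0 and $\sum_t\log x_{w_t}$. On $\mathcal E$, Jensen's inequality gives

$$\mathbb E[\log x_{w_t}\mid A,w_t]\le\log(1+Tp_t)\le\log5+|e_t|.$$

The second term is therefore $o_P(TL)$. □

## D PROOFS FOR TRAINED EMBEDDINGS

BP+ recovers a document with support $S$ exactly when $\ker A$ contains no nonzero point of

$$\mathcal K_S=\{y:y_{S^c}\ge0,\ \langle\mathbf 1,y\rangle\le0\}.$$

Define the 1-Lipschitz function $\rho_S(z)=\big(\sum_{w\in S}z_w^2+\sum_{w\notin S}(z_w)_+^2\big)^{1/2}$. Then $J_S(\lambda)=\mathbb E\rho_S(g-\lambda)^2$, so $\sqrt{J_S}$ is also 1-Lipschitz. In this appendix $\Pi$ and $\Pi^\perp$ project onto $\mathcal U$ and $\mathcal U^\perp$.

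### D.1 Proof of Theorem 5.1

**Lemma D.1.** *The flow (3) satisfies $\ker A(t)=\ker(A(0)e^{tM})$.*

*Proof.* The loss is nonincreasing and coercive, so the flow exists for all $t\ge0$. Let $B$ solve $\dot B=-AA^\top B$ with $B(0)=\mathrm{Id}$. Then $B(t)$ is invertible. Both $A(t)$ and $B(t)A(0)e^{tM}$ solve the linear equation $\dot X=XM-AA^\top X$ with the same initial value, so they coincide. □

**Lemma D.2.** *Let $f$, $\tau$ and $J$ be as in Theorem 5.1. Suppose $\|y\|\le a$ and $\|\Pi y\|\le b$ for all $y$ in a set $Y\subset\mathcal K_S$. Every matrix $N$ with $\|N\|\le1$ satisfies*

$$\mathbb E\sup_{y\in Y}\langle g,Ny\rangle\le a\sqrt J+b\|f\|.$$

*Proof.* By Sudakov–Fernique it suffices to treat $N=\mathrm{Id}$. With $\lambda=\tau\mathbf 1-f$,

$$\langle g,y\rangle=\langle g-\lambda,y\rangle+\tau\langle\mathbf 1,y\rangle-\langle f,y\rangle\le a\rho_S(g-\lambda)+b\|f\|.$$

Taking expectations and applying Jensen's inequality proves the claim. □

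*Proof of (a).* Let $N=e^{t(M-\mu_{r+1}\mathrm{Id})}$. By Lemma D.1 and Theorem A.1, it suffices to bound $\operatorname{gw}(N\mathcal K_S)$.

If $\|Ny\|=1$, then $\|y\|\le e^{t\omega}$ and $\|\Pi y\|\le e^{-t\gamma}$. Also $\langle g,Ny\rangle\le\|\Pi g\|+\langle g,\Pi^\perp Ny\rangle$, and $\|\Pi^\perp N\|\le1$. Lemma D.2 gives

$$\operatorname{gw}(N\mathcal K_S)\le\sqrt r+e^{t\omega}\sqrt J+e^{-t\gamma}\|f\|.\qquad\square$$

*Proof of (b).* The row space of $A$ meets $\mathcal U^\perp$ in dimension at least $d-r$. Choose a uniformly random $(d-r)$-dimensional subspace of this intersection. Its law is invariant under all orthogonal maps of $\mathcal U^\perp$, since these maps fix $M_0$ and preserve the law of $W$. We may therefore realize it as the row space of $G\Pi^\perp$, where $G$ is standard Gaussian with $d-r$ rows.

Let $y\in\ker A$. Then $G\Pi^\perp y=0$. By Weyl's inequality, all eigenvalues of $M$ after the $r$th have modulus at most $\|W\|$, so $\|My\|\le\|W\|\|y\|$. It follows that

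$$\mu\|\Pi y\|\le\|M_0y\|\le2\|W\|\|y\|.$$

Thus if $\|W\|\le\varepsilon\mu/2$ and recovery fails, $\ker G$ contains a nonzero point of the deterministic cone $\Pi^\perp\{y\in\mathcal K_S:\|\Pi y\|\le\varepsilon\|y\|\}$. By Lemma D.2, this cone has width at most $(\sqrt J+\varepsilon\|f\|)/\sqrt{1-\varepsilon^2}$. Theorem A.1 finishes the proof. □

### D.2 Proof of Lemma 5.1

Let $\bar\sigma=(\frac1k\sum_{w\in S}\sigma_w^2)^{1/2}$, $H=\max(\bar\sigma,\frac12)$ and $b=\sqrt{2H}$. Set $\lambda_w=(\sigma_w+H)/b$. This has the required form, with $a=1/b$ and $\tau=(\log(Z/k)+H)/b$.

The inequality $z_+^2\le4b^{-2}e^{bz-2}$ gives

$$\psi(\lambda_w)\le4e^{-2}e^{H-b\lambda_w}=4e^{-2}kp_w.$$

So the words outside $S$ contribute at most $0.55k$ to $J_S(\lambda)$. The words in $S$ contribute

$$k+\sum_{w\in S}\sigma_w+\frac{k\bar\sigma^2}{2H}+\frac{kH}2\le\sum_{w\in S}\sigma_w+k\bar\sigma+\frac54k.\qquad\square$$

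### D.3 Proof of Theorem 5.2

Let $\Lambda=\{\tau\mathbf 1-f:\tau\ge0,\ f\in\mathcal U\}$. For $\lambda\in\Lambda$, obtain $\tilde\lambda$ by clipping each coordinate to $[-V,V]$ and rounding down to a multiple of $1/V$. The result is determined by the signs of $O(V^3)$ affine functions on $\mathbb R^{r+1}$. Hence $\tilde\lambda$ ranges over a set $\mathcal N$ of size at most $V^{C(r+1)}$, which does not depend on $S$. We claim that

$$\sqrt{J^*(S)}-1\le\sqrt{J_S(\tilde\lambda)}\le\sqrt{J_S(\lambda)}+2. \tag{12}$$

Rounding changes $\sqrt{J_S}$ by at most 1. Clipping increases $J_S$ by at most $V\psi(V)\le1$. If clipping decreases any summand, that summand is still at least $V^2\ge J_S(0)\ge J^*(S)$. These three facts give (12).

**Lemma D.3.** *The cone $K=\mathcal K_S\cap\mathcal U^\perp$ satisfies*

$$\sqrt{J^*(S)}-C\sqrt{(r+1)\log V}\le\sqrt{\delta(K)}\le\sqrt{J^*(S)}.$$

*Proof.* By Farkas' lemma, $K^\circ=\{\lambda-b:\lambda\in\Lambda,\ b\ge0,\ b_S=0\}$. Hence $\operatorname{dist}(g,K^\circ)=\inf_{\lambda\in\Lambda}\rho_S(g-\lambda)$, which gives the upper bound.

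Let $\hat g$ be $g$ clipped to $[-V,V]$. Clipping $\lambda$ cannot increase $\rho_S(\hat g-\lambda)$, so

$$\operatorname{dist}(g,K^\circ)\ge\min_{\tilde\lambda\in\mathcal N}\rho_S(g-\tilde\lambda)-1-2\|g-\hat g\|.$$

Each variable in the minimum is 1-Lipschitz in $g$ and so has variance at most 1. By (12), its mean is at least $\sqrt{J^*(S)}-2$. Gaussian concentration then bounds the expected minimum below by $\sqrt{J^*(S)}-2-\sqrt{2\log|\mathcal N|}$. Since $\mathbb E\|g-\hat g\|=O(1)$, the lower bound follows. □

*Proof of Theorem 5.2.* Part 1 is Theorem 5.1(a) with $\omega=0$ and a nearly optimal pair $(\tau,f)$.

For part 2, note that $e^{tM}$ is the identity on $\mathcal U^\perp$. By Lemma D.1, $\ker A(t)\supset\ker A(0)\cap\mathcal U^\perp$. Now apply Lemma D.3 and Theorem A.2, with $u$ a large multiple of $\sqrt{\log V}$.

For part 3, part 2 and (12) show that every support in question has $J_S(\tilde\lambda)\le B$ for some $\tilde\lambda\in\mathcal N$, where $\sqrt B=\sqrt d+C\sqrt{(r+1)\log V}$. Fix a $\tilde\lambda$ for which such a support exists. Since $\psi(a)\le1+a^2$, we have $\sum_w\psi(\tilde\lambda_w)\le B$. Consequently

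$$\sum_{|S|=k}\ \prod_{w\in S}\psi(\tilde\lambda_w)\le\frac{B^k}{k!}\le e^{2\sqrt{kB}}.$$

In the other direction,

$$\psi(a)\ge\mathbb P(\xi\ge a_++1)\ge(2\pi)^{-1/2}e^{-(a_++2)^2/2}. \tag{13}$$

So each support with $J_S(\tilde\lambda)\le B$ contributes at least $(2\pi)^{-k/2}e^{-(\sqrt B+2\sqrt k)^2/2}$ to that sum. There are therefore at most $\exp(\frac12(\sqrt B+C\sqrt k)^2)$ such supports. Multiplying by $|\mathcal N|$ gives the claim. □

## E PROOFS FOR SECTION 6

*Proof of Proposition 6.1.* Put $\ell=\log(V/n)$ and $y_w=\log(w/n)/\ell$. The $y_w$ are uniformly bounded. By Chebyshev's inequality, $k=(1+o_P(1))n\ell$, and the empirical law of $(y_w)_{w\in S}$ converges in probability to the uniform law on $[0,1]$. It suffices to argue along any sequence of supports with these two limits. Note that $\log(V/k)\sim\ell$.

In Lemma 5.1 we have $\sigma_w=\ell y_w+O(1)$. Hence $J^*(S)\le(\frac12+\frac1{\sqrt3}+o(1))k\ell$.

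For the lower bound, write nearly optimal weights as $\lambda_w=\sqrt\ell\,\phi_V(y_w)$ with $\phi_V$ affine. The contribution of $S$ to (8) keeps the coefficients of $\phi_V$ bounded. We may therefore pass to a subsequence on which $\phi_V\to\phi$. Along it, $J_S(\lambda)\ge(\int_0^1\phi^2-o(1))k\ell$.

Suppose $\phi(y)<\sqrt{2y}$ for some $y\in(0,1)$. Almost all words with ranks in $[ne^{y\ell},2ne^{y\ell}]$ lie outside $S$. By (13) they contribute at least $ne^{(y-\phi(y)_+^2/2-o(1))\ell}\gg k\ell$, contradicting the upper bound.

Thus $\phi$ majorizes $\sqrt{2y}$ on $[0,1]$. By concavity it also majorizes a tangent line $(y+h)/\sqrt{2h}$ there, for some $h\in(0,1]$. Therefore

$$\int_0^1\phi^2\ge\frac1{6h}+\frac12+\frac h2\ge\frac12+\frac1{\sqrt3}.\qquad\square$$

*Proof of Proposition 6.2.* Rotate so that the first row of $A$ is $f=(\langle c,v_w\rangle/\beta)_w$. The other $d-1$ rows are standard Gaussian and independent of $(f,S)$. Apply Lemma D.3 with $\mathcal U=\operatorname{span}f$, together with Theorems A.1 and A.2. Since $J^*(S)\le V$, the transition occurs at $J^*(S)+o(V)$. For an independent Gaussian matrix the same argument applies with $\mathcal U=\{0\}$.

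By the law of large numbers, $Z(c)/V\to e^{\beta^2/2}$. Hence $\mathbb P(w\in S\mid f)=q(f_w)+o_P(1)$, uniformly in $w$. Given $f$, the indicators of the events $w\in S$ are pairwise negatively correlated. Their coefficients $1+\lambda_w^2-\psi(\lambda_w)$ in (8) are nonnegative. Chebyshev's inequality and the law of large numbers therefore give $J_S(\tau\mathbf 1-af)/V\to j(\tau,a)$ in probability for each $(\tau,a)$. These functions are convex and $j$ is coercive, so the minima converge as well.

Finally, for every $\tau\ge0$,

$$\partial_aj(\tau,0)=(\psi'(\tau)-2\tau)\,\mathbb E[\xi q(\xi)]<0,$$

because $\psi'<0$ and $q$ is strictly increasing. Applying this at the minimizer of $j(\cdot,0)$ proves the strict inequality. □
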